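# Exactly minimax and everywhere efficient semi-supervised estimation of a continuous distribution function

Claude

*Autonomous unpublished manuscript*

## Summary

Unlabelled covariates can reduce the asymptotic variance of a distribution estimator, but the adjustment normally raises the finite-sample risk when the covariates are uninformative. We show that this cost can be avoided when the target is a whole continuous distribution function on the real line. For each of the Cramér–von Mises and Kolmogorov losses, we construct an estimator that is exactly minimax at all sample sizes and semiparametrically efficient at every fixed joint law. In particular, its risk is always smaller than that of the empirical distribution function. The observations are independent and identically distributed, but no condition is placed on the conditional distribution, and learning algorithms may be used whether or not they converge. We also construct a confidence band that has guaranteed finite-sample coverage, never has a larger half-width than Kolmogorov's band, and asymptotically attains the efficient half-width. The corresponding estimation result is false for a single value of the distribution function.

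*Some key words*: Admissibility; Confidence band; Exponential weighting; Kolmogorov loss; Prediction-powered inference; Stein effect.

## 1. Introduction

The empirical distribution function comes with guarantees that hold at every sample size. If $Y_1,\ldots,Y_n$ are independent with continuous distribution function $F$, the Cramér–von Mises and Kolmogorov distances between $\hat F_{\rm ecdf}$ and $F$ have known laws that do not depend on $F$. Small changes to its step heights give estimators that are exactly minimax (Aggarwal, 1955; Friedman et al., 1988; Yu & Chow, 1991; Yu & Phadia, 1992).

Suppose now that each response is accompanied by a covariate $X_i$, and that $m$ further covariates are observed without responses. Put $\gamma=m/(n+m)$. Given a working conditional distribution function $G(y\mid x)$, Wen et al. (2025) proposed the bias-amended estimator
$$
\tilde F_G(y)=\hat F_{\rm ecdf}(y)-\gamma\Big\{\frac1n\sum_{i=1}^nG(y\mid X_i)-\frac1m\sum_{i=n+1}^{n+m}G(y\mid X_i)\Big\}.\tag{1}
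$$
They learned $G$ by cross-fitting and derived a Gaussian limit, assuming that the fitted function converges to a nonrandom one. When that function is the true conditional distribution function $G_*$, the estimator attains the semiparametric efficiency bound. Their aim was to surpass $\hat F_{\rm ecdf}$. They left open the comparison for a general misspecified limit, uniformity over distributions, and whether modern learners meet the convergence assumption.

The strongest form of their question asks for an estimator that gives up none of the classical finite-sample guarantee and still obtains the whole asymptotic gain. Existing results stop short of this. Angelopoulos et al. (2023), Xu et al. (2025) and van der Laan & van der Laan (2026) protect against poor predictions to first asymptotic order. Mani et al. (2025) showed that the protection given by power tuning fails in finite samples. There is a general obstacle. If $X$ is independent of $Y$, any use of the covariates is randomization, which increases a strictly convex risk. For a single probability $F(y)$, this makes the two aims incompatible; see Proposition 1.

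This article shows that they are compatible for the whole distribution function. Assuming that $F$ is continuous, we obtain three results.

1. Under Cramér–von Mises loss, an explicit estimator is minimax for all $n$ and $m$ and efficient at every fixed law. It also satisfies a dimension-free oracle inequality for arbitrary learners (Theorem 1).
2. Under Kolmogorov loss, a second estimator is minimax for all $n$ and $m$. At every fixed law it is within $o_p(n^{-1/2})$ of $\tilde F_{G_*}$ in supremum norm (Theorem 2).
3. A confidence band has at least nominal coverage for all $n$, $m$ and all laws. Its half-width never exceeds Kolmogorov's, and at every fixed law it is asymptotically that of the band built from $G_*$ (Theorem 3).

As in the problem of Stein (1956), an improvement that is impossible for each coordinate becomes possible for all coordinates together. The classical minimax estimators can be improved by a small margin without covariates, and we spend this margin on learning from the covariates. The margin is of lower order and is not bounded away from zero over $F$, so the cost of learning must be kept proportional to it at every law.

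For Cramér–von Mises loss the margin is due to Brown (1988); see also Yu (1989). For Kolmogorov loss we prove its existence for all large $n$ in Proposition 2. We know of no earlier proof that the estimator of Friedman et al. (1988) is inadmissible at these sample sizes. The construction in Theorem 1 uses exponential weighting (Cesa-Bianchi & Lugosi, 2006) with most of the initial weight on a default rule, as in Even-Dar et al. (2008). Fitting each adjustment on earlier observations is also a standard device (e.g., Zrnic & Candès, 2024). The closest precedent for Theorem 3 is the finite-sample valid and asymptotically efficient interval for a bounded mean of Romano & Wolf (2000), which involves neither covariates nor a bound on the width.

We use the following notation. The covariate space is any measurable space with a countably generated $\sigma$-field, and $\mathcal P$ is the set of all laws $P$ of $(X,Y)$ for which $F$ is continuous. The pairs $(X_i,Y_i)$, $i=1,\ldots,n+m$, are independent with law $P$, only the first $n$ responses are observed, and $n,m\geqslant1$. Write $1_y$ for the indicator of $\{Y\leqslant y\}$ and $G_y=G(y\mid X)$. The supremum norm is $\|\cdot\|$, and $\mathbb B$ is a standard Brownian bridge. Let $\mathbb F_G$ be a separable centred Gaussian process with the covariance of $n^{1/2}\tilde F_G$, namely
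$$
\Sigma_G(y,z)=(1-\gamma)\operatorname{cov}(1_y,1_z)+\gamma\operatorname{cov}(1_y-G_y,1_z-G_z).\tag{2}
$$
The law of $\|\mathbb F_G\|$ is $\nu(G)$ and its mean is $\rho(G)$. If $G$ does not depend on $x$, this mean is $\rho_0=E\|\mathbb B\|=(\pi/2)^{1/2}\log2<1$.

## 2. Minimax semi-supervised distribution estimators

### 2.1. *The minimax benchmark and its constraints*

For an estimator $T$ of $F$, not necessarily monotone, the Cramér–von Mises and Kolmogorov risks are
$$
R_{\rm C}(T,P)=E\int(T-F)^2\,{\rm d}F,\qquad R_{\rm K}(T,P)=E\|T-F\|.
$$
For $c=(c_0,\ldots,c_n)$, let $T_c(y)=c_k$ when $n\hat F_{\rm ecdf}(y)=k$. The risks of $T_c$ do not depend on $P$. Their minima over $c$ are
$$
r_{\rm C}=\frac1{6(n+2)},\qquad r_{\rm K}=\min_cR_{\rm K}(T_c,P).
$$

**Lemma 1.** *For all $n$ and $m$, the minimax risks over $\mathcal P$ among all semi-supervised estimators are $r_{\rm C}$ and $r_{\rm K}$. Both are strictly smaller than the corresponding risks of $\hat F_{\rm ecdf}$.*

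Lemma 1 is essentially the classical minimax theorem. We include a short proof because it also gives the second part of the next result.

**Proposition 1.** *Fix $n$ and $m$, and let $P\in\mathcal P$ be absolutely continuous with respect to the product of its marginals.*

(i) *Fix $y$ with $0<F(y)<1$. Let $T_0$ be either $\hat F_{\rm ecdf}(y)$ or the binomial minimax estimator $\{n\hat F_{\rm ecdf}(y)+n^{1/2}/2\}/(n+n^{1/2})$. If an estimator $T$ of $F(y)$ has mean squared error no larger than that of $T_0$ throughout $\mathcal P$, then $T=T_0$ almost surely under $P$.*

(ii) *Let $T$ be minimax under Cramér–von Mises loss. The supremum of its risk over the laws in $\mathcal P$ of $\{X,g(Y)\}$, with $g$ nondecreasing and $(X,Y)\sim P$, equals $r_{\rm C}$.*

Part (i) rules out a pointwise version of our results. Part (ii) shows that a Cramér–von Mises minimax estimator cannot gain uniformly over all scales on which $Y$ might be recorded. We therefore fix a continuous, strictly increasing distribution function $W$, such as the logistic one, and define
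$$
D=|W(Y_1)-W(Y_2)|,\qquad s=E(D)=2\int F(1-F)\,{\rm d}W.
$$
For every $P\in\mathcal P$ we have $D>0$ almost surely, and hence $s>0$.

A *library* is a sequence of learners $\mathcal A_1,\mathcal A_2,\ldots$, each mapping a labelled sample measurably to a conditional distribution function. Fix a countable algebra that generates the $\sigma$-field of the covariate space. Let $\mathcal D$ be the countable set of conditional distribution functions that are constant in $x$ on the cells of a finite partition from this algebra, and that put rational masses on finitely many rational points. The library is *rich* if, for each $G\in\mathcal D$, some learner always returns $G$. Any library can be made rich by interleaving it with $\mathcal D$, so richness is a choice of the statistician and places no restriction on $P$.

### 2.2. *Cramér–von Mises loss*

Put $a=1/\{2(n+1)\}$. Our starting point is the estimator of Brown (1988), averaged over its cut point:
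$$
\hat F_{\rm B}(y)=\frac1{n+2}\Big[1+n\hat F_{\rm ecdf}(y)+a\sum_{i=1}^n\{W(y)-W(Y_i)\}\Big].
$$
For $n<5$, set $\hat F_{\rm C}=\hat F_{\rm B}$. Otherwise form the blocks $I_j=\{3j,3j+1,3j+2\}$ for $j=1,\ldots,J$, where $J=\lfloor(n-2)/3\rfloor$. Let $G_{kj}$ be the output of $\mathcal A_k$ on the first $3j-1$ labelled observations, and let $G_{0j}=0$. With $\xi_y(Y)=1_y(Y)-aW(Y)$, score a function $G$ on block $j$ by
$$
\ell_j(G)=\tfrac12\{\xi_y(Y_{3j})-G(y\mid X_{3j})-\xi_y(Y_{3j+1})+G(y\mid X_{3j+1})\}^2,\qquad y=Y_{3j+2}.
$$
Choose positive numbers $\pi_1,\pi_2,\ldots$ that sum to one. Set $w_0=1-D/250$ and $w_k=\pi_kD/250$ for $k\geqslant1$. Let $\bar G_j$ be the average of the $G_{kj}$, $k\geqslant0$, with weights proportional to $w_k\exp\{-\sum_{l<j}\ell_l(G_{kl})/5\}$. The estimator is
$$
\hat F_{\rm C}(y)=\hat F_{\rm B}(y)-\frac\gamma{n+2}\sum_{j=1}^J\sum_{i\in I_j}\Big\{\bar G_j(y\mid X_i)-\frac1m\sum_{u=n+1}^{n+m}\bar G_j(y\mid X_u)\Big\}.\tag{3}
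$$

Define the gain of $G$ by $\Delta(G)=\int\{\operatorname{var}(1_y)-\operatorname{var}(1_y-G_y)\}\,{\rm d}F(y)$. By (2), $R_{\rm C}(\tilde F_G,P)=\{1/6-\gamma\Delta(G)\}/n$.

**Theorem 1.** *The following statements hold for every library and every $P\in\mathcal P$.*

(i) *For all $n$ and $m$, the estimator $\hat F_{\rm C}$ is minimax, and*
$$
R_{\rm C}(\hat F_{\rm C},P)\leqslant\frac1{6(n+2)}-\frac s{25(n+2)^2}.
$$

(ii) *Let $\lambda_k=15\log(1/\pi_k)+15E\{\log(1/D)\}$, which may be infinite. For $n\geqslant5$ and all $m$ and $k$,*
$$
R_{\rm C}(\hat F_{\rm C},P)\leqslant\frac1{6(n+2)}-\frac{3\gamma}{(n+2)^2}\sum_{j=1}^JE\{\Delta(G_{kj})\}+\frac{84+\lambda_k}{(n+2)^2}.
$$
*In particular, if $\mathcal A_k$ always returns $G$, then $R_{\rm C}(\hat F_{\rm C},P)\leqslant R_{\rm C}(\tilde F_G,P)+(85+\lambda_k)/n^2$.*

(iii) *If the library is rich, then $\sup_m nE\int(\hat F_{\rm C}-\tilde F_{G_*})^2\,{\rm d}F\to0$ as $n\to\infty$.*

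*Remark* 1 (*The price of minimaxity*). If $W(Y)$ has a density bounded by $L$, then $E\{\log(1/D)\}\leqslant1+\log(2L)$. Relative to any pretrained model, exact minimaxity then costs $O(n^{-2})$, and a poor choice of $W$ enters only through $\log L$. By Proposition 1(ii), some dependence on the marginal distribution is unavoidable. We have not optimized the numerical constants.

*Remark* 2 (*High-dimensional covariates*). Parts (i) and (ii) involve neither the dimension of $X$ nor a limit for the fitted functions. They therefore apply when the law changes with $n$ and the learner is unstable. Part (iii) concerns a fixed law.

### 2.3. *Kolmogorov loss*

The supremum norm has no risk decomposition like the one behind Theorem 1, so a different construction is needed. The first step uses no covariates.

**Proposition 2.** *For all sufficiently large $n$ there is an estimator $\hat F_0$, depending only on $Y_1,\ldots,Y_n$, such that*
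$$
R_{\rm K}(\hat F_0,P)\leqslant r_{\rm K}-n^{-6}s\qquad(P\in\mathcal P).
$$
*Moreover, $n^{1/2}\|\hat F_0-\hat F_{\rm ecdf}\|\to0$ uniformly over samples.*

Let $b=\lfloor n^{3/4}\rfloor$, and call the first $2b$ labelled observations the pilot sample. Train $\mathcal A_1,\ldots,\mathcal A_n$ on its first half, obtaining $G_1,\ldots,G_n$. Compute $\hat\nu_k$ and $\hat\rho_k$ in the same way as $\nu(G_k)$ and $\rho(G_k)$, with $P$ replaced by the empirical law of its second half. Let $\hat k$ minimize $\hat\rho_k$. Write $\tilde F'_G$ for (1) with the same $\gamma$, but with both labelled averages taken over the observations outside the pilot sample. Define
$$
\hat F_{\rm K}=\begin{cases}\tilde F'_{G_{\hat k}},&\hat\rho_{\hat k}\leqslant\rho_0-3\eta_n\ \text{ and }\ D\geqslant1/n,\\ \hat F_0,&\text{otherwise}.\end{cases}\tag{4}
$$
Here $\eta_n\to0$ is a universal sequence specified in §S4. For $n$ below a universal constant $n_0$, use instead a step estimator $T_c$ with risk $r_{\rm K}$.

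**Theorem 2.** *The following statements hold for every library and every $P\in\mathcal P$.*

(i) *For all $n$ and $m$, the estimator $\hat F_{\rm K}$ is minimax: $R_{\rm K}(\hat F_{\rm K},P)\leqslant r_{\rm K}$. The inequality is strict when $n\geqslant n_0$.*

(ii) *There is a universal sequence $\epsilon_n\to0$ such that, for $n\geqslant n_0$ and all $m$,*
$$
n^{1/2}R_{\rm K}(\hat F_{\rm K},P)\leqslant\min_{k\leqslant n}E\{\rho(G_k)\}+{\rm pr}(D<1/n)+\epsilon_n.
$$

(iii) *If the library is rich, then $n^{1/2}\|\hat F_{\rm K}-\tilde F_{G_*}\|\to0$ in probability as $n\to\infty$, for every sequence $m=m_n$.*

*Remark* 3 (*Parameter inference*). If $\gamma$ converges, part (iii) gives $n^{1/2}(\hat F_{\rm K}-F)\rightsquigarrow\mathbb F_{G_*}$ in $\ell^\infty(\mathbb R)$, with the limiting value of $\gamma$ in (2). By the functional delta theorem, every Hadamard differentiable functional of $\hat F_{\rm K}$ has the limit that Wen et al. (2025, Corollary 1) obtain with a consistent learner.

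### 2.4. *Confidence bands*

Let $t_n$ be the half-width of Kolmogorov's band, so that ${\rm pr}(\|\hat F_{\rm ecdf}-F\|\leqslant t_n)=1-\alpha$.

**Theorem 3.** *For every $\alpha\in(0,1)$ there are a data-dependent centre $\check F$ and half-width $\hat t$ with the following properties.*

(i) *For all $n$, $m$ and $P\in\mathcal P$, ${\rm pr}(\|\check F-F\|\leqslant\hat t)\geqslant1-\alpha$.*

(ii) *For every sample, $\hat t\leqslant t_n$.*

(iii) *For every fixed $P\in\mathcal P$, if $n\to\infty$ and $\gamma$ converges, then $n^{1/2}\hat t$ converges in probability to the $1-\alpha$ quantile of $\|\mathbb F_{G_*}\|$, evaluated at the limit of $\gamma$.*

The limit in (iii) is the one attained by the asymptotic band of Wen et al. (2025, Remark 3) when it is given the true conditional distribution.

*Remark* 4 (*Scope*). Estimator (3) is explicit at every sample size. Theorems 2 and 3 are existence results: we do not compute the universal thresholds in their constructions, and below those thresholds the procedures are the classical ones. We make no claim about the size of their gains in moderate samples.

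## Supplementary material

This part contains all the proofs. The letters $C$ and $C'$ denote positive universal constants, which may also depend on $\alpha$ in §S6. Put $V_i=F(Y_i)$. Let $U_1<\cdots<U_n$ be the order statistics of $V_1,\ldots,V_n$, with $U_0=0$ and $U_{n+1}=1$, and let $N(u)$ count the $V_i$ that are at most $u$.

### S1. *Proofs of Lemma 1 and Proposition 1*

*Proof of Lemma* 1. If $V$ is an independent uniform variable, then $N(V)$ is uniform on $\{0,\ldots,n\}$ and $E\{V\mid N(V)=k\}=(k+1)/(n+2)$. Consequently
$$
R_{\rm C}(T_c,P)=r_{\rm C}+\frac1{n+1}\sum_{k=0}^n\Big(c_k-\frac{k+1}{n+2}\Big)^2,\tag{S1}
$$
while $\hat F_{\rm ecdf}$ has risk $1/(6n)$. The Kolmogorov loss of $T_c$ is
$$
M(c)=\max_{0\leqslant k\leqslant n}\max(e_k^+,e_k^-),\qquad e_k^+=c_k-U_k,\quad e_k^-=U_{k+1}-c_k.\tag{S2}
$$
Its mean is convex and coercive in $c$, so a minimizer exists. Also, $M(c)$ is at least half the largest spacing, and hence at least $1/\{2(n+1)\}$. Starting from $c_k=k/n$, raising $c_0$ to this value never increases $M$. It decreases $M$ when $U_1$ is close to one. Thus $r_{\rm K}$ is smaller than the risk of $\hat F_{\rm ecdf}$.

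For the lower bounds, fix an estimator $T$, which we may truncate to $[0,1]$. Let $X$ have any fixed law and be independent of $Y$. Call $[i,i+1)$ cell $i$. For positive integers $i_0<\cdots<i_n$ and $0\leqslant k\leqslant n$, consider the mean of $T(Y_0)$ when $Y_0$ is uniform on cell $i_k$ and the responses are uniform on the other $n$ cells, one per cell and in random order. Colour $\{i_0,\ldots,i_n\}$ by these $n+1$ means, rounded to multiples of $1/L$.

Ramsey's theorem states that a finite colouring of the $(n+1)$-subsets of the positive integers has arbitrarily large monochromatic sets. Take such a set $S$ of size $L$, with colour $c$, and let $F_S$ be uniform on its cells. We let $L\to\infty$ with $n$ and $m$ fixed.

Draw $Y_0,\ldots,Y_n$ from $F_S$, and condition on the cell of $Y_0$ and on the set of cells occupied by the responses. With probability $1-o(1)$ all these cells are distinct. In that case $T_c(Y_0)$ is determined, the conditional mean of $T(Y_0)$ is within $1/L$ of it, and $F_S(Y_0)$ is determined to within $1/L$. Expanding the square gives
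$$
R_{\rm C}(T,P_X\otimes F_S)=E\int(T-T_c)^2\,{\rm d}F_S+R_{\rm C}(T_c,P_X\otimes F_S)+o(1),\tag{S3}
$$
which is at least $r_{\rm C}-o(1)$.

With probability $1-o(1)$, each of the $n+1$ gaps left by the responses also contains an empty cell. The loss $\|T-F_S\|$ is at least the absolute value of the average of $T-F_S$ over any cell. Apply Jensen's inequality to the empty cells, conditionally on the occupied ones. The conditional risk is at least $M(c)-O(1/L)$, so the risk is at least $r_{\rm K}-o(1)$. ∎

*Proof of Proposition* 1. For (i), let $F_-$ and $F_+$ be the laws of $Y$ given $Y\leqslant y$ and $Y>y$. In the model $P_X\otimes\{\theta F_-+(1-\theta)F_+\}$, $0\leqslant\theta\leqslant1$, the binomial count $n\hat F_{\rm ecdf}(y)$ is sufficient. Both choices of $T_0$ are admissible for a binomial probability under squared error (Lehmann & Casella, 1998, Ch. 5). The Rao–Blackwell theorem and strict convexity give $T=T_0$ almost surely throughout this model. Take $\theta=F(y)$ and use absolute continuity.

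For (ii), truncation preserves minimaxity and does not increase risk, so we may assume $0\leqslant T\leqslant1$. Let $c^*_k=(k+1)/(n+2)$. Minimaxity, (S1) and (S3) imply that $E\int(T-T_{c^*})^2\,{\rm d}F_S\to0$ under $P_X\otimes F_S$. Let $P_S$ be the law of $[X,F_S^{-1}\{F(Y)\}]$. On the scale $\{X,F(Y)\}$, the sample has a density with respect to the product law, and this density does not depend on $S$. The integral is bounded, so its mean also tends to zero under $P_S$. Hence $R_{\rm C}(T,P_S)\to r_{\rm C}$. ∎

### S2. *Proof of Theorem 1*

We first record that, for every $P\in\mathcal P$,
$$
\inf_{G\in\mathcal D}\sup_yE(G_y-G_{*y})^2=0.\tag{S4}
$$
Indeed, choose finitely many rational points that divide the line into intervals of $F$-probability at most $\delta$. Moving the conditional mass of each interval to one of its finite endpoints changes $G_{*y}$ by at most $\delta$ in $L_1$, for each $y$. The resulting vector of conditional probabilities can be approximated in $L_1$ by rational probability vectors that are simple functions over the generating algebra.

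*Step* 1: *Brown's margin.* Put $\beta=na$ and $\bar W=n^{-1}\sum_{i\leqslant n}W(Y_i)$. Then
$$
(n+2)(\hat F_{\rm B}-F)=n(\hat F_{\rm ecdf}-F)+(1-2F)+\beta(W-\bar W).
$$
We have $\operatorname{cov}\{F(Y),W(Y)\}=s/4$ and $\operatorname{var}\{W(Y)\}=E(D^2)/2\leqslant s/2$. The expected inner products of $W-\bar W$ in $L_2(F)$ with the first two terms on the right are therefore $s/4$ and $-s/2$. Its expected squared norm is $(1+1/n)\operatorname{var}\{W(Y)\}$. Thus
$$
(n+2)^2\{R_{\rm C}(\hat F_{\rm B},P)-r_{\rm C}\}\leqslant-\frac{\beta s}2+\frac{\beta^2(n+1)s}{2n}=-\frac{ns}{8(n+1)}.\tag{S5}
$$
This proves (i) for $n<5$. From now on $n\geqslant5$.

*Step* 2: *reduction to the scores.* Fix $y$. Let $g_i=\bar G_j(y\mid\cdot)$ for $i\in I_j$, and $g_i=0$ for labelled indices outside the blocks. Each $g_i$ depends only on earlier labelled observations. If $P_m$ denotes the empirical law of the unlabelled covariates, then
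$$
\begin{aligned}
(n+2)\{\hat F_{\rm C}(y)-E\hat F_{\rm B}(y)\}={}&\sum_{i=1}^n\{\xi_y(Y_i)-\gamma g_i(X_i)-P(\xi_y-\gamma g_i)\}\\
&+\gamma(P_m-P)\sum_{i=1}^ng_i.
\end{aligned}
$$
The first sum consists of martingale differences. Given the labelled data, the last term has mean zero and variance at most $\gamma^2(n/m)\sum_i\operatorname{var}(g_i)$. Here and below, variances of fitted functions refer to a fresh observation. Since $\gamma^2(1+n/m)=\gamma$, the second moment of the display is at most
$$
n\operatorname{var}(\xi_y)+\gamma\sum_{i=1}^nE\{\operatorname{var}(\xi_y-g_i)-\operatorname{var}(\xi_y)\}.
$$
The first term is the variance of $(n+2)\hat F_{\rm B}(y)$, and the two estimators have the same bias. If $G$ is determined by the observations before block $j$, the conditional mean of $\ell_j(G)$ is $\int\operatorname{var}(\xi_y-G_y)\,{\rm d}F(y)$. Integrating over $y$ gives
$$
(n+2)^2\{R_{\rm C}(\hat F_{\rm C},P)-R_{\rm C}(\hat F_{\rm B},P)\}\leqslant3\gamma\sum_{j=1}^JE\{\ell_j(\bar G_j)-\ell_j(0)\}.\tag{S6}
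$$

*Step* 3: *exponential weighting.* We have $\ell_j(G)=x^2/2$, where $x$ is affine in $G$ and $x^2\leqslant(2+a)^2<5$. The function $\exp(-x^2/10)$ is concave on this range. By Jensen's inequality, block $j$ multiplies the total unnormalized weight by at most $\exp\{-\ell_j(\bar G_j)/5\}$. The initial total is one. Comparing the final total with its $k$th term shows that, on every sample,
$$
\sum_{j=1}^J\{\ell_j(\bar G_j)-\ell_j(G_{kj})\}\leqslant5\log(1/w_k)\qquad(k\geqslant0).\tag{S7}
$$
For $k=0$ we have $\log(1/w_0)\leqslant D/249$, so (S6) is at most $15s/249$. The margin in (S5) is at least $5s/48$, and $5/48-15/249>1/25$. This proves (i).

For $k\geqslant1$, use
$$
\int\{\operatorname{var}(\xi_y-G_y)-\operatorname{var}(\xi_y)\}\,{\rm d}F(y)=-\Delta(G)+2a\int\operatorname{cov}\{W(Y),G_y\}\,{\rm d}F(y).\tag{S8}
$$
The last term is at most $1/(4n)$ in absolute value. Since $1/4+15\log250<84$, equations (S5)–(S8) give the first inequality in (ii). The second follows from $0\leqslant n+2-3J\leqslant6$ and $\Delta(G)\leqslant1/6$.

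*Step* 4: *efficiency.* The left-hand side of (S7) is also at most $3J$, and $w_k>0$ almost surely. By dominated convergence, its mean is at most $o(n)$ for each fixed $k$. Moreover,
$$
\Delta(G_*)-\Delta(G)=\int\operatorname{var}(G_y-G_{*y})\,{\rm d}F(y).
$$
Richness, (S4) and (S8) therefore give
$$
\sum_{i=1}^nE\int\operatorname{var}(g_i-G_{*y})\,{\rm d}F(y)=o(n),
$$
where $g_i$ depends on $y$ as in Step 2. Up to a bounded term, $(n+2)\hat F_{\rm C}(y)-n\tilde F_{G_*}(y)$ equals
$$
-\gamma\sum_{i=1}^n\{(g_i-G_{*y})(X_i)-P_m(g_i-G_{*y})\}.
$$
By the calculation in Step 2, this has second moment at most $\sum_iE\{\operatorname{var}(g_i-G_{*y})\}$. The $g_i$ do not depend on $m$, and both estimators are uniformly bounded, so (iii) follows. ∎

### S3. *Proof of Proposition 2*

Let $c$ minimize $E\{M(c)\}$. By convexity and the reflection $V_i\mapsto1-V_i$, we may take $c_k+c_{n-k}=1$. Donsker's theorem, the Skorokhod representation and the Dvoretzky–Kiefer–Wolfowitz inequality allow us to realize the processes $\alpha_n(u)=n^{1/2}\{N(u)/n-u\}$ so that
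$$
\|\alpha_n-\mathbb B\|\to0\quad\text{almost surely and in }L_2.\tag{S9}
$$

*Step* 1: *the minimizer is close to the empirical distribution function.* Put $g_k=n^{1/2}(c_k-k/n)$ and $\delta_n=\max_k|g_k|$. By (S2), $M(c)\geqslant\max_k|c_k-U_k|$. Every norm satisfies $\|g+x\|+\|g-x\|\geqslant2\max(\|g\|,\|x\|)$. Hence (S9) and the symmetry of $\mathbb B$ give
$$
n^{1/2}r_{\rm K}\geqslant E\max_k|g_k+\mathbb B(k/n)|-o(1)\geqslant E\max(\delta_n,\|\mathbb B\|)-o(1).
$$
Comparison with $\hat F_{\rm ecdf}$ gives $n^{1/2}r_{\rm K}\leqslant\rho_0+o(1)$. Since ${\rm pr}(\|\mathbb B\|<\delta)>0$ for every $\delta>0$, it follows that $\delta_n\to0$.

*Step* 2: *near ties are rare.* Let $\mathcal E(t)$ be the event that the two largest of the $2n+2$ numbers $e_k^\pm$ differ by at most $t$. The numbers $e_0^+$ and $e_n^-$ both equal $c_0$. The difference of any other pair is a constant plus one of $\pm U_k$, $\pm2U_k$ or $\pm U_k\pm U_l$, with distinct $k,l\in\{1,\ldots,n\}$. A union bound over the pairs and over the original sample indices gives
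$$
{\rm pr}\{\mathcal E(t)\}\leqslant{\rm pr}\{M(c)=c_0\}+Cn^4t.
$$

Suppose first that $c_0<n^{-1}\log n$. The event $M(c)=c_0$ confines $U_{\lfloor n/3\rfloor}$ and $U_{\lfloor2n/3\rfloor}$ to fixed intervals of length $2n^{-1}\log n$. Their joint density is $O(n)$ by Stirling's formula, so the event has probability $O(n^{-1}\log^2n)$.

Suppose instead that $c_0\geqslant n^{-1}\log n$. Lower $c_0$ and raise $c_n$ by the same amount. The right derivative of the risk is nonnegative, which means that
$$
{\rm pr}\{M(c)=c_0\}\leqslant{\rm pr}\{M(c)=e_0^-\text{ or }M(c)=e_n^+\}\leqslant2\,{\rm pr}(U_1\geqslant2c_0)\leqslant2n^{-2}.
$$
In both cases, with $\varepsilon=n^{-5}$ and any fixed $C$,
$$
{\rm pr}\{\mathcal E(C\varepsilon)\}=o(n^{-1/2}).\tag{S10}
$$

*Step* 3: *two directions of perturbation.* Put
$$
x=\tfrac12\big(\max_ke_k^+-\max_ke_k^-\big),\qquad\sigma_n=\operatorname{sign}(x),
$$
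and let $k_n$ be the smallest index that attains the maximum in (S2). Let $\zeta=\mathbb B(1/4)-\mathbb B(3/4)$ and $h(u)=\operatorname{cov}\{\mathbb B(u),\zeta\}$. The function $h$ is continuous, vanishes at $0$ and $1$, and satisfies $h(1-u)=-h(u)$. We have the exact identities
$$
E(\sigma_n)=0,\qquad E\{\sigma_nh(k_n/n)\}=0.\tag{S11}
$$
The first follows by reflection. The second expectation is the derivative of the risk at its minimizer in the direction $\{h(k/n)\}_k$. This derivative exists because the direction leaves $c_0$ and $c_n$ unchanged.

Almost surely, $|\mathbb B|$ has a unique maximizer $\tau$. Put $\sigma=\operatorname{sign}\{\mathbb B(\tau)\}$. Step 1 and (S9) imply that $(\sigma_n,k_n/n)\to(\sigma,\tau)$ almost surely. Define the continuous functions
$$
\psi_1(\theta)=E\{\sigma\mathbb B(\theta)\},\qquad\psi_2(\theta)=E\{\sigma h(\tau)\mathbb B(\theta)\}.
$$

We claim that $\psi_1>0$ on $(0,1)$. Write $\mathbb B$ as $\mathbb B(\theta)$ times a nonnegative tent function, plus an independent residual process. Given the residual, $\sigma=\operatorname{sign}(\max\mathbb B+\min\mathbb B)$ is nondecreasing and nonconstant in $\mathbb B(\theta)$. Their covariance is therefore positive.

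Similarly, write $\mathbb B$ as $\zeta h/\operatorname{var}(\zeta)$ plus an independent residual. Given the residual, $\|\mathbb B\|$ is convex and coercive in $\zeta$, with derivative $\sigma h(\tau)/\operatorname{var}(\zeta)$. This derivative is nondecreasing and nonconstant, so $\psi_2(1/4)-\psi_2(3/4)>0$. Time reversal gives $\psi_2(1-\theta)=-\psi_2(\theta)$, and hence $\psi_2(1/4)>0$.

Choose a continuous function $\chi\geqslant0$, symmetric about $1/2$ and supported in $[1/5,4/5]$, with $\chi(1/4)>0$. Put $\kappa=\int_0^1\chi\psi_2^2/\psi_1>0$. Define $\phi_1$ and $\phi_2$ by $\phi_1(0)=\phi_2(0)=0$ and
$$
\phi_1'=\kappa-\chi\psi_2^2/\psi_1,\qquad\phi_2'=\chi\psi_2.
$$
Then $\phi_2$ vanishes outside $[1/5,4/5]$, while $\phi_1(\theta)=\kappa\theta$ on $[0,1/5]$ and $\phi_1(\theta)=\kappa(\theta-1)$ on $[4/5,1]$. By construction,
$$
\phi_1'\psi_1+\phi_2'\psi_2=\kappa\psi_1.\tag{S12}
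$$

*Step* 4: *the gain in the interior.* For $\theta\in[0,1]$, write $N=N(\theta)$ and set
$$
c_k^\theta=c_k-\varepsilon\{\phi_1(N/n)+\phi_2(N/n)h(k/n)\}.
$$
The difference $M(c^\theta)-M(c)$ is always $O(\varepsilon)$. Outside $\mathcal E(C\varepsilon)$, for a suitable $C$, it equals $-\varepsilon\sigma_n\{\phi_1(N/n)+\phi_2(N/n)h(k_n/n)\}$. By (S11), we may subtract $\phi_i(\theta)$ from $\phi_i(N/n)$ without changing the mean of this expression. By (S9), $n^{1/2}\{\phi_i(N/n)-\phi_i(\theta)\}$ converges to $\phi_i'(\theta)\mathbb B(\theta)$ in $L_1$, uniformly in $\theta$. Thus (S10) and (S12) give
$$
E\{M(c^\theta)\}-r_{\rm K}=-\varepsilon n^{-1/2}\{\kappa\psi_1(\theta)+o(1)\}\tag{S13}
$$
uniformly in $\theta$. We use this for $1/10\leqslant\theta\leqslant9/10$.

*Step* 5: *the gain near the endpoints.* For $\theta\leqslant1/10$ we need an error proportional to $\theta$. If $N\leqslant n/5$, the perturbation lowers every $c_k$ by $v=\varepsilon\kappa N/n$. It then changes the loss by
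$$
|x-v|-|x|\leqslant v\{1-2\cdot1(x\geqslant\varepsilon\kappa)\}.
$$
Chebyshev's inequality gives ${\rm pr}(N>n/5)\leqslant100\theta/n$. By exchangeability,
$$
E\{M(c^\theta)\}-r_{\rm K}\leqslant\varepsilon\kappa\Lambda(\theta)+C\varepsilon\theta/n,\qquad
\Lambda(\theta)=\int_0^\theta\{1-2\,{\rm pr}(x\geqslant\varepsilon\kappa\mid V_1=u)\}\,{\rm d}u.
$$
Every order statistic is nondecreasing in $V_1$, so $x$ is nonincreasing in $V_1$. Hence $\Lambda$ is convex, and $\Lambda(\theta)\leqslant2\theta\Lambda(1/2)$. By (S9)–(S11),
$$
\Lambda(1/2)=-E\{\sigma_nN(1/2)/n\}+o(n^{-1/2})=-n^{-1/2}\{\psi_1(1/2)+o(1)\}.
$$
Reflection gives the corresponding bound for $\theta\geqslant9/10$. Together with (S13), this shows that, for all large $n$,
$$
E\{M(c^\theta)\}\leqslant r_{\rm K}-C'n^{-11/2}\theta(1-\theta)\qquad(0\leqslant\theta\leqslant1).
$$

*Step* 6: *the estimator.* For $k=n\hat F_{\rm ecdf}(y)$, define
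$$
\hat F_0(y)=c_k-\varepsilon\int\big[\phi_1\{\hat F_{\rm ecdf}(t)\}+\phi_2\{\hat F_{\rm ecdf}(t)\}h(k/n)\big]\,{\rm d}W(t).
$$
For each $t$ we have $n\hat F_{\rm ecdf}(t)=N\{F(t)\}$ almost surely. The step heights of $\hat F_0$ are therefore $\int c^{F(t)}\,{\rm d}W(t)$. By convexity, its risk is at most $r_{\rm K}-C'n^{-11/2}s/2$, which is at most $r_{\rm K}-n^{-6}s$ for large $n$. Step 1 gives the last assertion. ∎

### S4. *Uniform approximation*

Let $d$ be the Wasserstein distance of order one on the real line.

**Lemma S1.** (a) *Consider any two processes with covariances of the form* (2)*, allowing different $G$, $\gamma$ and laws of $(X,Y)$, including laws outside $\mathcal P$. If the covariances differ by at most $\delta$ everywhere, the laws of their norms are within $\omega(\delta)$ in $d$. Here $\omega$ is universal and $\omega(\delta)\to0$ as $\delta\to0$. The means of these laws are uniformly bounded.*

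(b) *There is a universal sequence $\eta_n\to0$ such that, for all large $n$ and every $m$, $P$ and $G$, the law of $n^{1/2}\|\tilde F'_G-F\|$ is within $\eta_n$ of $\nu(G)$.*

(c) *The sequence can be chosen so that, for all large $n$ and conditionally on the first half of the pilot sample, the event*
$$
\mathcal G=\Big\{\max_{k\leqslant n}d\{\hat\nu_k,\nu(G_k)\}\leqslant\eta_n\Big\}
$$
*has probability at least $1-\exp(-n^{3/5})$.*

*Proof.* Partition the line according to the integer part of $\{F(y)+E(G_y)\}/\delta^2$. This gives at most $2\delta^{-2}+1$ intervals. By monotonicity, the oscillations of $1_y$ and $G_y$ over each interval have mean at most $\delta^2$, and hence $L_2$ norm at most $\delta$. These classes, their differences and their centred versions therefore have bracketing numbers bounded by a universal polynomial in $1/\delta$.

Consider a uniformly bounded class with such bracketing numbers, whose members have $L_2$ norm at most $\delta$. The bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36) bounds the expected supremum of its empirical process, based on $r$ observations, by
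$$
C\big[\delta\{\log(C/\delta)\}^{1/2}+r^{-1/2}\log(C/\delta)\big].\tag{S14}
$$
Dudley's entropy bound gives the first term alone for the corresponding Gaussian process. In particular, the means in (a) are uniformly bounded.

For (a), take a common refinement of the two partitions and choose one point in each interval. Replacing each supremum by a maximum over these points has a mean error that tends to zero with the mesh $\delta$. For a fixed mesh the number of points is bounded. In bounded dimension, Gaussian laws depend uniformly continuously in Wasserstein distance on bounded covariance matrices. This proves (a).

For (b), put $n'=n-2b$. In terms of the two independent empirical processes,
$$
n^{1/2}(\tilde F'_G-F)(y)=(n/n')^{1/2}\mathbb G_{n'}(1_y-\gamma G_y)+\{\gamma(1-\gamma)\}^{1/2}\mathbb G_m(G_y).\tag{S15}
$$
Its covariance is $\Sigma_G+O(b/n)$. If $m\leqslant n^{1/2}$, then $\gamma\leqslant n^{-1/2}$ and the last term has expected norm $O(n^{-1/4})$. Otherwise both sample sizes tend to infinity. In either case, (S14) reduces the supremum to a maximum over a grid of bounded size, with uniformly small mean error.

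On this grid, (S15) is a sum of independent centred vectors with entries $O(n^{-1/2})$. Along any sequence of choices of $(m,P,G)$, pass to a subsequence on which the covariance matrices converge. The Lindeberg theorem and the bound on second moments then give convergence in $d$. This proves (b).

For (c), the covariance (2) is a polynomial with bounded coefficients in the means of $f_y$ and $f_yg_z$, where $f$ and $g$ are each the indicator or $G$. These functions are nonnegative and monotone in each index. Products of the intervals above give $O(\delta^{-4})$ brackets of $L_1$ size at most $2\delta^2$. By Hoeffding's inequality, the empirical covariance from $b$ observations is uniformly within $C\delta^2$ of $\Sigma_G$, except with probability $C\delta^{-4}\exp(-2b\delta^4)$. Take $\delta^2=n^{-1/20}$, sum over the $n$ candidates and apply (a). ∎

Given the pilot sample, $n^{1/2}(\hat F_{\rm ecdf}-F)$ is a fixed function $g$ plus $(n'/n)^{1/2}\alpha_{n'}\circ F$. Symmetry and convexity give $E\|g+\mathbb B\circ F\|\geqslant\rho_0$ for every $g$. By (S9) and Proposition 2, we may enlarge $\eta_n$, keeping $\eta_n\to0$, so that
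$$
E\big(n^{1/2}\|\hat F_0-F\|\ \big|\ \text{pilot}\big)\geqslant\rho_0-\eta_n\tag{S16}
$$
for every $P\in\mathcal P$ and every pilot sample. This is the sequence used in (4).

### S5. *Proof of Theorem 2*

The choice in (4) depends only on the pilot sample. Suppose that $\mathcal G$ occurs and that the first branch is chosen. By Lemma S1,
$$
E\big(n^{1/2}\|\hat F_{\rm K}-F\|\ \big|\ \text{pilot}\big)\leqslant\hat\rho_{\hat k}+2\eta_n\leqslant\rho_0-\eta_n.
$$
By (S16), this choice does not increase the conditional risk relative to $\hat F_0$.

The first branch has loss at most two. The variable $D$ is determined by the first half of the pilot sample, and ${\rm pr}(D\geqslant1/n)\leqslant ns$. By Lemma S1(c), the probability of choosing the first branch outside $\mathcal G$ is therefore at most $ns\exp(-n^{3/5})$. Proposition 2 gives
$$
R_{\rm K}(\hat F_{\rm K},P)\leqslant r_{\rm K}-s\{n^{-6}-2n\exp(-n^{3/5})\}.
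$$
Choose $n_0$ so that the preceding large-sample statements hold and the expression in braces is positive for all $n\geqslant n_0$. This proves (i).

Let $\hat G=G_{\hat k}$ on the first branch. On the second, let $\hat G$ be a distribution function that does not depend on $x$. Removing the pilot sample changes the empirical distribution function by $o(n^{-1/2})$ in expected norm. Hence $n^{1/2}E\|\hat F_{\rm K}-\tilde F'_{\hat G}\|\to0$ uniformly, and Lemma S1(b) gives
$$
n^{1/2}R_{\rm K}(\hat F_{\rm K},P)=E\{\rho(\hat G)\}+o(1),
$$
again uniformly. On $\mathcal G\cap\{D\geqslant1/n\}$, either branch satisfies
$$
\rho(\hat G)\leqslant\min_{k\leqslant n}\rho(G_k)+4\eta_n.\tag{S17}
$$
On $\{D<1/n\}$ we have $\rho(\hat G)=\rho_0<1$, and $\rho$ is uniformly bounded. This proves (ii).

For (iii), fix $P$. Richness, (S4), Lemma S1(a) and (S17) give $\rho(\hat G)\leqslant\rho(G_*)+o_p(1)$. Since $1_y-G_{*y}$ is uncorrelated with every bounded function of $X$,
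$$
\Sigma_G(y,z)=\Sigma_{G_*}(y,z)+\gamma\operatorname{cov}(G_y-G_{*y},G_z-G_{*z}).\tag{S18}
$$
Thus $\mathbb F_G$ has the law of $\mathbb F_{G_*}$ plus an independent centred Gaussian process, whose largest variance is $v(G)=\gamma\sup_y\operatorname{var}(G_y-G_{*y})$. In particular $\rho(G_*)\leqslant\rho_0<1$, so ${\rm pr}(\|\mathbb F_{G_*}\|\leqslant2)\geqslant1/2$. The norm inequality in Step 1 of §S3 now yields
$$
\rho(G)-\rho(G_*)\geqslant\tfrac12E\{v(G)^{1/2}|Z|-2\}_+,
$$
where $Z$ is standard normal. The right-hand side is increasing in $v(G)$ and positive when $v(G)>0$. Therefore $v(\hat G)\to0$ in probability.

Condition on the pilot sample, and apply (S14) to the centred functions $\gamma^{1/2}(\hat G_y-G_{*y})$. Using (S15), and treating $m\leqslant n^{1/2}$ as before, we obtain $n^{1/2}\|\tilde F'_{\hat G}-\tilde F'_{G_*}\|\to0$ in probability. Finally, (S14) and $b=o(n)$ give $n^{1/2}\|\tilde F'_{G_*}-\tilde F_{G_*}\|\to0$ in probability. ∎

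### S6. *Proof of Theorem 3*

For $n$ below a threshold depending only on $\alpha$, use Kolmogorov's band. For larger $n$, write $t=t_n$, and recall that $n^{1/2}t$ converges to the $1-\alpha$ quantile $q_0>0$ of $\|\mathbb B\|$. Define the default band to have half-width $t$ and centre $\hat F_{\rm ecdf}$ truncated to $[t,1-t]$. It covers $F$ whenever Kolmogorov's band does.

*Step* 1: *a margin in coverage.* Let $L=\lceil nt\rceil$. Consider the event on which $L$ of the $V_i$ lie in $(t,t+1/n)$, the others lie in $(t+1/n,1)$, and the latter have Kolmogorov distance at most $t/2$ from the uniform law on that interval. For large $n$, its probability is at least
$$
C'\binom nLn^{-L}(1-t-1/n)^n\geqslant\exp(-Cn^{1/2}\log n).
$$
On this event Kolmogorov's band fails, because $U_1>t$. The default band covers $F$. Indeed, its centre is $t$ for $u\leqslant t$ and lies in $[t,t+1/n]$ for $t<u\leqslant t+1/n$, while $|N(u)/n-u|\leqslant1/n+t/2\leqslant t$ for larger $u$. The default coverage is therefore at least
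$$
1-\alpha+\exp(-Cn^{1/2}\log n).\tag{S19}
$$

*Step* 2: *conditional coverage of the default band.* If the default band covers $F$, then $|\hat F_{\rm ecdf}-F|\leqslant t$ wherever $2t<F<1-2t$. Anderson's (1955) inequality states that shifting a centred Gaussian process cannot increase the probability of a symmetric convex set. Combine this with (S9) and the decomposition preceding (S16). The conditional coverage given the pilot sample is at most
$$
{\rm pr}\Big\{\sup_{2t<u<1-2t}|\mathbb B(u)|\leqslant q_0+o(1)\Big\}+o(1)=1-\alpha+o(1),
$$
uniformly over laws and pilot samples. Enlarge $\eta_n\to0$ so that this is at most $1-\alpha+\eta_n$.

*Step* 3: *the band.* Use a rich library, and let $\hat q$ be the $1-\alpha+3\eta_n^{1/2}$ quantile of $\hat\nu_{\hat k}$. If $n^{-1/2}(\hat q+\eta_n^{1/2})<t$, use this half-width with centre $\tilde F'_{G_{\hat k}}$. Otherwise use the default band. Property (ii) is immediate.

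On $\mathcal G$, the conditional law of $n^{1/2}\|\tilde F'_{G_{\hat k}}-F\|$ is within $2\eta_n$ of $\hat\nu_{\hat k}$ in $d$. By Markov's inequality, applied to an optimal coupling, the narrower band has conditional coverage at least $1-\alpha+\eta_n^{1/2}$. By Step 2, choosing it on $\mathcal G$ cannot reduce the conditional coverage. Hence (S19) and Lemma S1(c) bound the overall coverage below by
$$
1-\alpha+\exp(-Cn^{1/2}\log n)-\exp(-n^{3/5}).
$$
This is at least $1-\alpha$ beyond a threshold depending only on $\alpha$, which proves (i).

Finally, the argument in §S5 gives $v(G_{\hat k})\to0$ in probability. By (S18) and Lemma S1, $\hat\nu_{\hat k}$ converges in probability to the law of $\|\mathbb F_{G_*}\|$ at the limiting value of $\gamma$. The support of a tight centred Gaussian law is a linear subspace, so the law of its norm has support $[0,\infty)$ or $\{0\}$. Its $1-\alpha$ quantile $q_*$ is therefore unique, and $\hat q\to q_*$ in probability. Equation (S18) and Anderson's inequality give $q_*\leqslant q_0$. Thus
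$$
n^{1/2}\hat t=\min(n^{1/2}t,\ \hat q+\eta_n^{1/2})\to q_*
$$
in probability, which proves (iii). ∎
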